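\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathbb G}
\newcommand{\At}{\mathcal S}
\newcommand{\hK}{\widehat K}
\newcommand{\hD}{\widehat D}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\Df}{\mathsf{Def}}
\newcommand{\st}{\mathsf{star}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
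\newtheorem{example}[theorem]{Example}

\title{On Eliminating the Third Value\\ from Impure Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impure simplicial complexes describe distributed systems in which processes may have crashed. The three-valued epistemic semantics leaves the state and the knowledge of a dead process undefined, whereas two-valued semantics give them truth values. We call a simplicial model classical if the missing values can be supplied, by some two-valued model, without changing the value of any defined formula. We determine which finite models are classical, for individual and for distributed knowledge with local atoms. They are exactly the models that falsify no validity of pure complexes. They are characterized by a combinatorial gluing condition, and the missing values can always be supplied by a finite pure complex. Our main theorem is that recognizing them is \EXP-complete for every fixed number of at least three agents, already in dimension one. For five or more agents, no finite set of axiom schemata defines them. In contrast, a finite connected model with a crash-free facet is classical if and only if it validates the normality axiom, and this can be checked in polynomial time.
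\end{abstract}

\section{Introduction}

In the topological approach to distributed computing, the local state of an agent is a vertex, and a global state is a facet of a simplicial complex. When agents can crash, some facets lack vertices and the complex is impure. An epistemic semantics must then decide what to do with formulas about the missing agents. It can leave them undefined, which gives three truth values. It can also assign them values anyway, which keeps the logic two-valued and normal.

Van Ditmarsch, Kuznets, and Randrianomentsoa~\cite{vDKR} related these options by a translation that keeps the model and changes the formulas. In their closing discussion they point to a difference that the translation does not address. A two-valued modeler must choose bogus values for dead agents, in effect an ``original complex'' from before the crash, and what the live agents know depends on that choice. The three-valued modeler leaves it open. This raises the question whether there is a right choice to be made. If there is, `undefined' can be read as `not recorded.' If there is not, the three-valued semantics describes a state of knowledge that no two-valued model has.

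\emph{We determine, for finite simplicial models and languages with local atoms, when the third value can be eliminated by changing the model while keeping all formulas. We prove that from three agents on this question is \EXP-complete.}

We first review related work and look at some examples, and then state the results.

\paragraph*{Survey of the literature}
Epistemic logic on pure complexes was introduced in~\cite{GLR21}. Two-valued semantics for impure complexes appear in~\cite{GLR22} and, for semi-simplicial sets, in~\cite{GKLR}. The three-valued semantics is due to~\cite{vDK}. It validates neither the normality axiom~$\mathbf K$ nor modus ponens, and for individual knowledge it was axiomatized in~\cite{RvDK}. Its bisimulations are studied in~\cite{BvDKR}, and a term-modal alternative is given in~\cite{Yang}. The closest earlier result is that of~\cite{vDKR} that the two- and three-valued satisfaction relations on one and the same model coincide exactly when it is pure. We only require agreement on defined formulas, and we allow any two-valued model.

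Asking whether partial valuations extend to total ones is the hidden-variable problem of Specker and Kochen~\cite{Specker,KS}, phrased in terms of global sections in~\cite{AB} and related to multi-agent paradoxes in~\cite{Montanhano}. Its database version, the universal instance problem, is NP-complete~\cite{HLY}. Related problems for transition systems are the consistency of views~\cite{RST} and the existence of a common implementation of modal specifications, which is \EXP-complete~\cite{AHLNW}. There, the input lists the pieces to be glued. Here it is a single model for a fixed set of agents, and the pieces arise from the pattern of crashes alone.

\paragraph*{Informal examples}
In Fig.~\ref{fig:ex}, a vertex $1_b$ belongs to agent~$b$ and makes~$p_b$ true, a vertex $0_b$ makes it false, and so on. An agent knows~$\phi$ if $\phi$ is defined in some facet containing her vertex and is false in none.

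\begin{figure}[ht]\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
i & ii & iii\\
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1}]
\draw (0,0)--(1.5,0)--(2.25,1.3);
\node[v] at (0,0) {$1_b$};\node[v] at (1.5,0) {$0_a$};\node[v] at (2.25,1.3) {$1_c$};
\end{tikzpicture}
&
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1}]
\draw[fill=gray!25] (1.5,0)--(3,0)--(2.25,1.3)--cycle;
\draw (0,0)--(1.5,0);
\node[v] at (0,0) {$1_b$};\node[v] at (1.5,0) {$0_a$};
\node[v] at (3,0) {$0_b$};\node[v] at (2.25,1.3) {$1_c$};
\end{tikzpicture}
&
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1}]
\draw (0:1)--(60:1)--(120:1)--(180:1)--(240:1)--(300:1)--cycle;
\node[v] at (240:1) {$0_a$};\node[v] at (300:1) {$0_b$};\node[v] at (0:1) {$0_c$};
\node[v] at (60:1) {$1_a$};\node[v] at (120:1) {$1_b$};\node[v] at (180:1) {$1_c$};
\end{tikzpicture}
\end{tabular}
\caption{One classical and two non-classical models. The first two are from~\cite{vDKR}.}
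\label{fig:ex}
\end{figure}

In model~i, either $b$ or $c$ is dead. Every formula true in one of its edges is also true in the single triangle $0_a1_b1_c$. We call such a model classical.

In model~ii, agent~$a$ knows $p_c$ and knows $p_c\to\neg p_b$, but does not know~$\neg p_b$. No two-valued model reproduces this, and the obstruction is an instance of~$\mathbf K$.

In model~iii, no instance of~$\mathbf K$ is false. Yet in the bottom edge $a$ knows~$p_c$ while $b$ knows~$\neg p_c$, and both are alive. So there is no value that $c$ could have had. This is an epistemic form of Specker's three boxes~\cite{Specker}.

\paragraph*{Our results}
All results concern finite models, and they hold for individual as well as for distributed knowledge, with local atoms.
\begin{itemize}
\item A model is classical iff no validity of pure complexes is false in it, iff each component has a combinatorial certificate that we call an atlas. A pure complex of at most exponential size then supplies the missing values (Theorem~\ref{thm:char}).
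\item For two agents all models are classical. For every fixed larger set of agents, being classical is \EXP-complete, even for one-dimensional models (Theorem~\ref{thm:main}). The smallest model supplying the missing values can be exponentially large (Corollary~\ref{cor:size}).
\item For connected models with a crash-free facet, $\mathbf K$ is the only obstruction (Proposition~\ref{prop:full}). Without that assumption, and for at least five agents, no finite list of schemata suffices (Theorem~\ref{thm:nfa}).
\end{itemize}

\paragraph*{Overview}
Section~\ref{sec:prelim} recalls the semantics. Section~\ref{sec:char} characterizes the classical models, Section~\ref{sec:hard} determines their complexity, and Section~\ref{sec:nfa} treats axiom schemata. Section~\ref{sec:disc} discusses the consequences.

\section{Two- and three-valued epistemic semantics}\label{sec:prelim}

Fix a finite set~$A$ of at least two agents, and pairwise disjoint, countably infinite sets $P_a$ of local atoms, with union~$P$.

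\begin{definition}[Languages]
Let $\GG$ be either the set of singleton subsets of~$A$ (\emph{individual knowledge}) or the set of all non-empty subsets of~$A$ (\emph{distributed knowledge}). Formulas are given by
\[\phi::=p_a\mid\neg\phi\mid(\phi\land\phi)\mid\hD_B\phi\qquad(p_a\in P_a,\ B\in\GG).\]
The other boolean connectives are the usual abbreviations, and $D_B\phi:=\neg\hD_B\neg\phi$. For $B=\{a\}$ we write $\hK_a$ and~$K_a$. We put $\top_\phi:=\phi\lor\neg\phi$.
\end{definition}

Everything below holds for either choice of~$\GG$.

\begin{definition}[Simplicial model]
A \emph{simplicial model} $\C=(C,\chi,\ell)$ consists of a non-empty simplicial complex~$C$, a coloring $\chi$ of its vertices by agents that is injective on each simplex, and a \emph{label} $\ell(v)\subseteq P_{\chi(v)}$ for each vertex. It is \emph{finite} if the vertex set and all labels are finite. Its set of facets is $\FF(\C)$, and $\ell(X):=\bigcup_{v\in X}\ell(v)$. A facet~$X$ is \emph{crash-free} if $\chi(X)=A$, and $\C$ is \emph{pure} if all facets are crash-free.
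\end{definition}

For $B\subseteq\chi(X)$, let $X_B$ be the face of~$X$ with colors~$B$, and let $X_a$ be the vertex of color~$a$. For facets we write $X\sim_BY$ if $B\subseteq\chi(X\cap Y)$. The set $\st_B(X):=\{Y\in\FF(\C)\mid Y\sim_BX\}$ is non-empty iff $B\subseteq\chi(X)$.

\begin{definition}[Three-valued facet semantics \cite{vDK,vDKR}]
Definability~$\bowtie$ and truth~$\Vvdash$ in a facet~$X$ of~$\C$ are given by
\[\begin{array}{lcl@{\qquad}lcl}
X\bowtie p_a&\text{iff}&a\in\chi(X); & X\Vvdash p_a&\text{iff}&p_a\in\ell(X);\\
X\bowtie\neg\phi&\text{iff}&X\bowtie\phi; & X\Vvdash\neg\phi&\text{iff}&X\bowtie\phi\text{ and not }X\Vvdash\phi;\\
X\bowtie\phi\land\psi&\text{iff}&X\bowtie\phi\text{ and }X\bowtie\psi; & X\Vvdash\phi\land\psi&\text{iff}&X\Vvdash\phi\text{ and }X\Vvdash\psi;\\
X\bowtie\hD_B\phi&\text{iff}&Y\bowtie\phi\text{ for some }Y\sim_BX; & X\Vvdash\hD_B\phi&\text{iff}&Y\Vvdash\phi\text{ for some }Y\sim_BX.
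\end{array}\]
A formula is \emph{false} if its negation is true. The sets of formulas defined and true in~$X$ are $\Df(X)$ and $\Th(X)$. A model \emph{validates} a formula if it is false in no facet.
\end{definition}

Thus $D_B\phi$ is true in~$X$ iff $\phi$ is defined somewhere and false nowhere in $\st_B(X)$. In a crash-free facet all formulas are defined, so on pure models this is the standard semantics. We write $\Sfive$ for the set of formulas validated by all pure models. For individual knowledge this is multi-agent S5 with the locality axiom~\cite{GLR21}. It contains all instances of
\[\mathbf K:\quad D_B(\phi\to\psi)\to(D_B\phi\to D_B\psi).\]

\begin{remark}\label{rem:local}
Call a formula \emph{$a$-local} if it is a boolean combination of atoms from~$P_a$ and formulas $\hK_a\psi$. Its value in a facet containing an $a$-vertex depends only on that vertex. If a formula is defined in two one-dimensional facets with different pairs of colors, then these pairs have a color~$a$ in common and the formula is $a$-local.
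\end{remark}

On the two-valued side we allow a very general class of models.

\begin{definition}[Two-valued model]
A \emph{two-valued model} $\MM=(W,\sim,V)$ has a symmetric and transitive relation $\sim_B$ on~$W$ for each $B\in\GG$, with ${\sim_B}\subseteq{\sim_{B'}}$ whenever $B'\subseteq B$, and an arbitrary valuation $V\colon W\to2^P$. Satisfaction~$\Vdash$ is that of Kripke semantics, with $\hD_B$ the diamond of~$\sim_B$.
\end{definition}

This covers pure simplicial models, the two-valued facet semantics of~\cite{vDKR}, and the models of~\cite{GLR22,GKLR} with any choice of bogus values.

\begin{definition}[Classical model]
A world~$w$ of a two-valued model \emph{realizes} a facet~$X$ if all of $\Th(X)$ holds in~$w$. Equivalently, every formula defined in~$X$ has the same value in~$w$. A simplicial model is \emph{classical} if each of its facets is realized in some two-valued model.
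\end{definition}

Since $\Th(X)$ only depends on the connected component of~$X$, a model is classical iff all its components are.

\section{Characterizing classical complexes}\label{sec:char}

In this section $\C$ is a finite simplicial model. We write $X\sqsubseteq X'$ for $\Df(X)\subseteq\Df(X')$. The first lemma is a relational form of the description of definability by life trees in~\cite{BvDKR}.

\begin{lemma}\label{lem:sim}
The preorder $\sqsubseteq$ is the largest relation on $\FF(\C)$ such that $X\sqsubseteq X'$ implies $\chi(X)\subseteq\chi(X')$ and that for all $B\in\GG$ and $Y\sim_BX$ there is $Y'\sim_BX'$ with $Y\sqsubseteq Y'$. In particular, it is computable in polynomial time.
\end{lemma}
\begin{proof}
Any such relation preserves definability, by induction on formulas. Conversely, let $\Df(X)\subseteq\Df(X')$. The atoms give $\chi(X)\subseteq\chi(X')$. Let $Y\sim_BX$, so that $\st_B(X')\neq\varnothing$. If for each $Y'\in\st_B(X')$ there were a formula $\theta_{Y'}\in\Df(Y)\setminus\Df(Y')$, then $\hD_B\bigwedge_{Y'}\theta_{Y'}$ would be defined in~$X$ but not in~$X'$.
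\end{proof}

\begin{definition}[Contexts and liftings]
Let $B\in\GG$ and $B\subseteq\chi(X)$. A \emph{$B$-context} of~$X$ is a set $\{Y\in\st_B(X)\mid\Df(Y)=\Df(Y_0)\}$, where $Y_0$ is $\sqsubseteq$-maximal in $\st_B(X)$.

A \emph{lifting} of~$\C$ to a two-valued model~$\MM$ is a relation $R\subseteq\FF(\C)\times W$ such that, whenever $XRw$ and $B\in\GG$ with $B\subseteq\chi(X)$:
\begin{description}
\item[Atoms] $\ell(X_a)=V(w)\cap P_a$ for all $a\in\chi(X)$;
\item[Forth] for each $Y\sim_BX$ there is $u\sim_Bw$ with $YRu$;
\item[Back] for each $u\sim_Bw$, every $B$-context of~$X$ contains some $Y$ with $YRu$.
\end{description}
\end{definition}

Unlike in a bisimulation, one world must be matched in all contexts at once.

Recall that $\MM$ is \emph{modally saturated} if every set of formulas that is finitely satisfiable among the $\sim_B$-neighbors of a world is satisfied by one of them. Finite models are modally saturated, and every model has a modally saturated elementary extension~\cite[Ch.~2]{BdRV}.

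\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item If $R$ is a lifting and $XRw$, then $w$ realizes~$X$.
\item If $\MM$ is modally saturated, then the relation `$X$ is realized by~$w$' is a lifting.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We show by induction on~$\phi$ that, if $XRw$ and $X\bowtie\phi$, then $X\Vvdash\phi$ iff $w\Vdash\phi$. Only $\phi=\hD_B\psi$ needs an argument. From left to right we use Forth. For the converse, let $u\sim_Bw$ satisfy~$\psi$. As $\psi$ is defined somewhere in $\st_B(X)$, it is defined throughout some $B$-context. By Back this context contains a~$Y$ with $YRu$, and $Y\Vvdash\psi$ by induction.

2. Let $w$ realize~$X$. Atoms is clear. For Forth, let $Y\sim_BX$. For each finite non-empty $\Gamma\subseteq\Th(Y)$ we have $\hD_B\bigwedge\Gamma\in\Th(X)$, so by saturation some $u\sim_Bw$ realizes~$Y$.

For Back, suppose that $u\sim_Bw$ realizes no member of a $B$-context~$L$. For $Y\in L$ choose $\psi_Y\in\Th(Y)$ that fails in~$u$. For $Z\in\st_B(X)\setminus L$ choose, by maximality, a formula~$\theta_Z$ that is defined in the members of~$L$ but not in~$Z$. The formula
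\[\psi:=\Bigl(\bigvee_{Y\in L}\psi_Y\Bigr)\land\bigwedge_{Z\in\st_B(X)\setminus L}\top_{\theta_Z}\]
is true throughout~$L$, because the same formulas are defined in all members of~$L$. It is undefined in the rest of $\st_B(X)$. Hence $X\Vvdash D_B\psi$, so $w\Vdash D_B\psi$ and $u\Vdash\psi$, a contradiction.
\end{proof}

We can now do without~$\MM$, by replacing each world with the set of facets that it realizes.

\begin{definition}[Sections and atlases]
A \emph{section} is a non-empty set $S\subseteq\FF(\C)$ such that
\begin{description}
\item[(S1)] vertices of the same color that occur in members of~$S$ have the same label;
\item[(S2)] $S$ meets every context of each of its members.
\end{description}
Its \emph{$B$-trace} is $\{X_B\mid X\in S,\ B\subseteq\chi(X)\}$. We write $S\approx_BS'$ if $S$ and~$S'$ have the same $B'$-trace for all $B'\in\GG$ with $B'\subseteq B$. An \emph{atlas} is a non-empty set~$\At$ of sections such that, whenever $X\in S\in\At$ and $Y\sim_BX$ with $B\in\GG$, there is $S'\in\At$ with $Y\in S'$ and $S'\approx_BS$.
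\end{definition}

If $\C$ is connected, the sections of an atlas cover $\FF(\C)$.

\begin{theorem}\label{thm:char}
For a finite connected simplicial model~$\C$, each of the following is equivalent to $\C$ being classical.
\begin{enumerate}
\item Some facet of~$\C$ is realized in some two-valued model.
\item $\C$ has an atlas.
\item There is a pure simplicial model with $2^{O(|\FF(\C)|)}$ facets in which every facet of~$\C$ is realized. The constant depends only on~$A$.
\item $\C$ validates~$\Sfive$.
\end{enumerate}
If the model in~1 has a finite set~$W$ of worlds, then there is an atlas with at most $|W|$ sections.
\end{theorem}
\begin{proof}
Being classical follows from~3 and implies~1, so it suffices to prove a cycle of implications.

$1\Rightarrow2$. If the model is infinite, replace it with a modally saturated elementary extension. Realization is now a lifting. Let $S(w)$ be the set of facets realized by~$w$, and let $\At$ consist of the non-empty sets~$S(w)$. Atoms gives~(S1). If $X\in S(w)$ and $B\subseteq\chi(X)$, then $w$ has a $\sim_B$-neighbor by Forth. Hence $w\sim_Bw$, and Back gives~(S2).

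Let $w\sim_Bu$, $B'\subseteq B$, and $X\in S(w)$ with $B'\subseteq\chi(X)$. As $w\sim_{B'}u$, Back gives $Y\in S(u)$ with $Y_{B'}=X_{B'}$. By symmetry, $S(w)$ and $S(u)$ have the same $B'$-trace. Forth therefore shows that $\At$ is an atlas.

$2\Rightarrow3$. Consider the two-valued model $(\At,\approx,V)$ with $V(S):=\bigcup_{X\in S}\ell(X)$. Membership is a lifting to it. Indeed, Atoms follows from~(S1), and Forth is the atlas condition. For Back, let $X\in S\approx_BS'$ and $B\subseteq\chi(X)$. Then $S'$ contains some $X'$ with $X'_B=X_B$. This facet has the same $B$-contexts as~$X$, and (S2) applies. So every facet is realized in this model.

We turn it into a pure complex by a variant of the copying constructions used for distributed knowledge, e.g.,~in~\cite{BvDL}. For each $B\in\GG$ choose $c_B\colon\At\to\mathbb Z/|\At|\mathbb Z$ such that $c_B(S)=c_B(S')$ iff $S\approx_BS'$. A \emph{sharing} of~$S$ is a family $r=(r_{a,B})_{a\in B\in\GG}$ of residues with $\sum_{a\in B}r_{a,B}=c_B(S)$ for all~$B$. It determines a facet $Y^r$ whose $a$-vertex is $(a,(r_{a,B})_{B\ni a})$, with label $V(S)\cap P_a$. The label is well defined because $r_{a,\{a\}}$ determines the $\{a\}$-trace of~$S$. These facets generate a pure model, and there are at most $|\At|^{|A|2^{|A|}}$ of them, where $|\At|\le2^{|\FF(\C)|}$.

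Relate each $S$ to the facets of its sharings. If $r$ and~$r'$ are sharings of $S$ and~$S'$ and $Y^r\sim_BY^{r'}$, then $c_B(S)=c_B(S')$, so $S\approx_BS'$. Conversely, let $S\approx_BS'$ and let $r$ be a sharing of~$S$. The sums for groups $B'\subseteq B$ are already correct for~$S'$. For each other group~$B'$, correct the sum by changing the entry of one agent in $B'\setminus B$. This gives a sharing~$r'$ of~$S'$ with $Y^r\sim_BY^{r'}$. So the relation is a bisimulation, and it preserves all formulas.

$3\Rightarrow4$. A formula that is false in~$X$ fails in any facet realizing~$X$.

$4\Rightarrow1$. Fix a facet~$X$. If $\psi$ is a finite conjunction of members of $\Th(X)$, then $\neg\psi$ is false in~$X$. So $\neg\psi\notin\Sfive$, and $\psi$ is satisfiable in a two-valued model. These models form a first-order class, so by compactness $\Th(X)$ is satisfiable in one.
\end{proof}

\begin{corollary}\label{cor:upper}
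Whether a finite simplicial model is classical is decidable in exponential time. If $|A|=2$, all finite models are classical.
\end{corollary}
\begin{proof}
For each component, compute the contexts by Lemma~\ref{lem:sim} and list all sections. Repeatedly delete a section that violates the atlas condition with respect to the remaining ones. No member of an atlas is ever deleted, and a non-empty remainder is an atlas. For two agents, a component is either pure or a single vertex, and in the latter case its only section forms an atlas.
\end{proof}

In one important case the test is much simpler.

\begin{proposition}\label{prop:full}
Let $\C$ be finite and connected, with a crash-free facet~$X_0$. Let $\C^\circ$ be the pure submodel generated by the crash-free facets. The following are equivalent and decidable in polynomial time:
\textup{(1)}~$\C$ is classical; \textup{(2)}~$\C$ validates all instances of~$\mathbf K$; \textup{(3)}~the facet $X_0$ of~$\C^\circ$ realizes the facet $X_0$ of~$\C$.
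\end{proposition}
\begin{proof}
Theorem~\ref{thm:char} gives $(3)\Rightarrow(1)\Rightarrow(2)$. Assume~(2). We show by induction that each formula has the same value in $\C$ and in $\C^\circ$ at all crash-free facets~$X$. The only way for this to fail is that $\hD_B\psi$ is true in $(\C,X)$ while $\psi$ is false in all crash-free members of $\st_B(X)$. Let $t:=\bigwedge_{a\in A}\top_{p_a}$, which is true in crash-free facets and undefined elsewhere. Then $D_B(t\to\neg\psi)$ and $D_Bt$ are true in~$X$, and $D_B\neg\psi$ is false, contradicting~(2).

By Lemma~\ref{lem:lift}, (3) holds iff the largest lifting of $\C$ to~$\C^\circ$ contains $(X_0,X_0)$. That lifting is computed in polynomial time by deleting offending pairs.
\end{proof}

\begin{example}
In Fig.~\ref{fig:ex}.i the two edges together form a section, which by itself is an atlas. Fig.~\ref{fig:ex}.iii shows that Proposition~\ref{prop:full} needs the crash-free facet. It is not classical, as $\neg(K_ap_c\land K_b\neg p_c)\in\Sfive$ is false in the bottom edge. But if an instance of~$\mathbf K$ were false in it, the formula~$\psi$ would be true in one member of a star and false in another. These would be the two edges at a vertex, which have different pairs of colors. This contradicts Remark~\ref{rem:local}.
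\end{example}

\section{Deciding whether a complex is classical}\label{sec:hard}

We now show that the exponential search of Corollary~\ref{cor:upper} cannot be avoided.

\begin{theorem}\label{thm:main}
Fix $A$ with $|A|\ge3$. For individual and for distributed knowledge, deciding whether a finite simplicial model is classical is \EXP-complete under polynomial-time reductions. This remains so for connected one-dimensional models in which only three agents and five labels per agent occur.
\end{theorem}

We first show that a gluing problem with many coordinates is hard. We then hide all these coordinates in the crash pattern of three agents.

\paragraph*{A gluing problem}
Write $[n]:=\{1,\dots,n\}$. The two sides of a bipartite graph are numbered $0$ and~$1$, and are always treated as disjoint.

\begin{definition}[Gluing]
A \emph{gluing instance} consists of pairwise $\subseteq$-incomparable \emph{scopes} $I_j\subseteq[n]$ and, for each~$j$, an explicitly given connected bipartite graph~$M_j$ whose sides are non-empty sets of assignments $I_j\to\{0,1\}$. Each coordinate $k\in[n]$ must take both values in some~$M_j$.

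A \emph{solution} is a non-empty bipartite graph~$G$ whose sides are sets of assignments $[n]\to\{0,1\}$, such that for every vertex~$g$ and every~$j$, the restriction $g|I_j$ is a vertex on the same side of~$M_j$, and the neighbors of $g|I_j$ are exactly the restrictions of the neighbors of~$g$.
\end{definition}

As $M_j$ is connected, restriction maps a solution onto~$M_j$. So every coordinate takes both values in a solution. Also, a solution has no isolated vertices.

We use the following result~\cite{Spaan,ChenLin}. It is \EXP-hard to decide whether a formula of basic modal logic is \emph{globally satisfiable}, that is, true in all worlds of some Kripke model with an arbitrary accessibility relation.

\begin{lemma}\label{lem:glue}
From a modal formula~$\gamma$ one can compute in polynomial time a gluing instance that has a solution iff $\gamma$ is globally satisfiable. A solution with at most $w$ vertices per side yields a global model of~$\gamma$ with at most $w$ worlds.
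\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\gamma$ be written with $\neg$, $\land$, and~$\Diamond$. A \emph{state}~$x$ has a bit $x_\psi$ for each subformula~$\psi$, and one more bit~$x_*$. Let $H(y)$ say that $y$ respects $\neg$ and~$\land$, that $y_\gamma=1$, and that $y_*=0$. Let $\Phi_1,\dots,\Phi_d$ list the relations
\[x_*\leftrightarrow\neg y_*,\qquad x_*\lor H(y),\qquad
x_*\lor\Bigl(H(y)\land\Bigl(x_{\Diamond\psi}\to y_\psi\land\bigwedge_{\Diamond\theta}(y_\theta\to x_{\Diamond\theta})\Bigr)\Bigr),\]
with one of the third kind for each subformula $\Diamond\psi$, and with repetitions if needed to have $d\ge3$. Each is a conjunction of polynomially many clauses. Each clause has at most four literals, including one on~$x$ and one on~$y$. Call a non-empty set~$U$ of states \emph{closed} if, for every~$i$, each member has a $\Phi_i$-successor and a $\Phi_i$-predecessor in~$U$.

Suppose $\gamma$ has a global model. Take the states describing its worlds, with $x_*=0$, together with all states with $x_*=1$. This set is closed, and every bit takes both values in it.

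Conversely, let $U$ be closed. By the first two relations, some member satisfies~$H$. Take these members as worlds, and let $y$ be accessible from~$x$ iff $y_\theta\to x_{\Diamond\theta}$ for all subformulas $\Diamond\theta$. The relations of the third kind provide witnesses for diamonds. By induction, $\psi$ holds in~$x$ iff $x_\psi=1$, so this is a global model of~$\gamma$.

\emph{Step 2.} Put $\Psi_{ii}:=\Phi_i$. For $i\ne i'$ let $\Psi_{ii'}$ be $x=y$, written with two-literal clauses. We keep the clauses of different $\Psi_{ii'}$ distinct, and for a clause~$c$ of $\Psi_{ii'}$ we put $\tau_0(c):=i$ and $\tau_1(c):=i'$. The coordinates are the bits of a state, a \emph{switch} $e_c$ for each clause, and a \emph{flag} $f_i$ for each $i\le d$. There are two kinds of scopes.
\begin{itemize}
\item The \emph{clause scope} of~$c$ consists of $e_c$ and the state bits occurring in~$c$. Both sides contain all assignments. Two of them are adjacent unless both have $e_c=1$ and they falsify~$c$, where side~$0$ supplies~$x$ and side~$1$ supplies~$y$.
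\item For all $i$ and~$c$ there is a \emph{flag scope} $\{f_i,e_c\}$. Side~$s$ contains the two assignments with $f_i=0$, and one assignment with $f_i=1$, in which $e_c=1$ iff $\tau_s(c)=i$. The graph is complete bipartite.
\end{itemize}
This is a gluing instance of polynomial size.

Let $G$ be a solution. Let $U^s_i\neq\varnothing$ be the set of states of the vertices on side~$s$ with $f_i=1$. A vertex on side~$0$ with $f_i=1$ has a neighbor with $f_{i'}=1$, for every~$i'$. All switches of $\Psi_{ii'}$ are on in both, so their states satisfy~$\Psi_{ii'}$. The same holds starting from side~$1$. Hence $U^0_i=U^1_{i'}$ for $i\ne i'$. As $d\ge3$, all the sets $U_i^s$ coincide, and the case $i=i'$ shows that this set is closed. It is no larger than a side of~$G$.

Conversely, let $U$ be closed, with every bit taking both values. Put two kinds of vertices on side~$s$. An \emph{active} vertex $(x,i)$ has state $x\in U$, only the flag~$f_i$, and exactly the switches~$e_c$ with $\tau_s(c)=i$. An \emph{idle} vertex has any state, no flag, and at most one switch. Join two vertices iff their restrictions to every clause scope are adjacent. Then vertices restrict to vertices and edges to edges. It remains to extend a given neighbor~$h$ of a restriction of a vertex~$g$ to a neighbor of~$g$.
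\begin{itemize}
\item In the clause scope of~$c$, take an idle extension of~$h$ with no switch other than possibly~$e_c$.
\item In a flag scope $\{f_{i'},e_c\}$ with $h(f_{i'})=0$, do the same, and choose the state so that it makes a literal of~$c$ on its side true.
\item In a flag scope $\{f_{i'},e_c\}$ with $h(f_{i'})=1$, take an active vertex $(y,i')$. If $g$ is active, the switches that are on in both are those of a single relation~$\Psi$, and closedness provides a suitable~$y$. If $g$ is idle with switch~$e_{c'}$, choose $y\in U$ making a literal of~$c'$ on its side true. If $g$ has no switch, any $y\in U$ will do.\qedhere
\end{itemize}
\end{proof}

\paragraph*{Hiding coordinates with three agents}
Fix a gluing instance and three agents $a_0,a_1,a_2$, and put $N:=3n+4$. In a \emph{graded} graph each vertex~$q$ has a level $\lev(q)$, and edges join consecutive levels. A vertex on level~$l$ has color $a_{l\bmod3}$, so the colors determine whether a step goes up or down.

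The first ingredient is a graded tree~$\Sigma$, which will control definability. It has one \emph{branch} for each~$j$. This is a path from a \emph{root} on level~$0$ to the \emph{top} on level~$N$, and the top is the only node shared by different branches. Branch~$j$ ascends, except for a \emph{zigzag} for each $k\in[n]\setminus I_j$: on first reaching level $3k+2$, at the \emph{$k$-peak}, it descends two steps to the \emph{$k$-valley} on level~$3k$, and then resumes its ascent. Coding sets by missing zigzags is borrowed from reductions of constraint satisfaction to digraphs~\cite{FV,BDJN}.

The second ingredient stores a bit so that a zigzag makes it unreadable. Let $G$ be a bipartite graph whose vertices are assignments on~$[n]$. For this purpose we extend the assignments in~$M_j$ by zeros. The graded graph $Q(G)$ contains~$G$, with side~$i$ on level~$i$ and with label $\mathsf{base}$. Each vertex~$g$ of~$G$ receives, for each $k\in[n]$, its own \emph{$k$-gadget} (Fig.~\ref{fig:gadget}), consisting of the following.
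\begin{itemize}
\item The \emph{stem} is an ascending path from~$g$ to level $3k-1$. Its new vertices have label $\mathsf{stem}$.
\item The \emph{crown} has vertices $x^0,x^1$ on level~$3k$, vertices $m^0,m^1,m$ on level $3k+1$, and two ascending paths $z^i_{3k+2},\dots,z^i_{N-1}$ for $i=0,1$. Its other edges are $x^1m$ and, for $i=0,1$, the edges $x^0m^i$, $m^iz^i_{3k+2}$, and $mz^i_{3k+2}$. Its vertices have label $\mathsf{crown}$, except that $z^1_{N-1}$ has label $\mathsf{tip}$.
\item An edge joins the end of the stem to $x^{g(k)}$, which we call \emph{attached}.
\end{itemize}

\begin{figure}[ht]\centering
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1},yscale=.95]
\foreach \y/\t in {0/3k,1/3k+1,2/3k+2,3.2/N-1}{\node[left] at (-1.8,\y) {\small$\t$};}
\draw[dashed] (0,-1)--(0,0) (0,2)--(0,3.2) (1.8,2)--(1.8,3.2);
\draw (0,0)--(-.7,1)--(0,2)--(2.3,1)--(1.8,2)--(.7,1)--(0,0) (2.3,0)--(2.3,1);
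\node[v] at (0,-1) {$g$};
\node[v] at (0,0) {$x^0$};\node[v] at (2.3,0) {$x^1$};
\node[v] at (-.7,1) {$m^0$};\node[v] at (.7,1) {$m^1$};\node[v] at (2.3,1) {$m$};
\node[v] at (0,2) {$z^0$};\node[v] at (1.8,2) {$z^1$};
\node[v] at (0,3.2) {$z^0$};\node[v] at (1.8,3.2) {$z^1$};
\node at (2.5,3.2) {\small$\mathsf{tip}$};
\draw[dashed] (4.7,-1)--(5,0) (7.4,2)--(7.8,3.2);
\draw (5,0)--(5.8,2)--(6.6,0)--(7.4,2);
\foreach \x/\y in {5/0,5.4/1,5.8/2,6.2/1,6.6/0,7/1,7.4/2}{\fill (\x,\y) circle (1.6pt);}
\node[above] at (5.8,2) {\small $k$-peak};\node[below] at (6.6,0) {\small $k$-valley};
\end{tikzpicture}
\caption{The $k$-gadget of a vertex with $g(k)=0$, and a zigzag of~$\Sigma$}
\label{fig:gadget}
\end{figure}

Going up, $x^0$ and~$x^1$ differ in whether the choice between the two paths is made early or late, as in the textbook example of non-bisimilar processes. But a walk that goes up to level $3k+2$ and comes down again no longer knows which of the two it started from.

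\begin{definition}[The model of an instance]
Let $E$ be the single edge from the all-$0$ assignment on side~$0$ to the all-$1$ assignment on side~$1$. Take the graphs $Q(E)$ and $Q(M_j)$ to be pairwise disjoint. The vertices of~$\C$ are:
\begin{itemize}
\item the pairs $(s,q)$ with $s$ on branch~$j$, $q\in Q(M_j)$, and $\lev(q)=\lev(s)$;
\item the pairs $(s,q)$ with $s\in\Sigma$ and $q\in Q(E)$ of the same color and $\lev(q)\ne\lev(s)$;
\item the \emph{hubs} $(s,*)$ with $s\in\Sigma$.
\end{itemize}
A vertex $(s,q)$ lies \emph{above}~$s$. It has the color of~$s$ and the label of~$q$, where $*$ has label $\mathsf{hub}$. The five labels are coded by five different sets of atoms for each agent. The facets are the edges $(s,q)(s',q')$ such that $ss'$ is an edge of~$\Sigma$ and either $qq'$ is an edge or $*\in\{q,q'\}$.
\end{definition}

The model $\C$ is connected and computable in polynomial time. Suppose that $(s,q)$ is a vertex other than a hub, and that $s'$ and $q'$ are neighbors of $s$ and~$q$ of the same color. Then $(s',q')$ is again a vertex, with the same difference of levels. We use this tacitly.

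For a group of two agents, the only context of an edge with these colors consists of that edge. The other contexts are as follows.

\begin{lemma}\label{lem:contexts}
Let $v$ be a vertex above~$s$. The $\{\chi(v)\}$-contexts of an edge at~$v$ are the sets of all edges at~$v$ above~$ss'$, one for each neighbor~$s'$ of~$s$.
\end{lemma}
\begin{proof}
Because of the hubs, every vertex above~$s$ has a neighbor above each neighbor of~$s$. By Lemma~\ref{lem:sim}, applied to the disjoint union of $\C$ and~$\Sigma$, the same formulas are defined in an edge of~$\C$ and in the edge of~$\Sigma$ below it. So it suffices to show that $ss'\sqsubseteq ss''$ in~$\Sigma$ implies $s'=s''$.

As $\Sigma$ is a tree, Lemma~\ref{lem:sim} lets us extend $s\mapsto s$, $s'\mapsto s''$, edge by edge, to a color-preserving homomorphism $h\colon\Sigma\to\Sigma$. Since it fixes~$s$, it preserves levels. So it maps branch~$j$ to a walk from a root to the top that does not visit the top earlier, and that therefore stays in a single branch~$j'$. Suppose $k\in I_j\setminus I_{j'}$. The walk visits the $k$-peak and later the $k$-valley, whereas branch~$j$ never returns to level $3k$ after reaching level $3k+2$. This is impossible. Hence $I_j\subseteq I_{j'}$, and so $j=j'$. The walk has the length of the branch, so $h$ is the identity.
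\end{proof}

\begin{lemma}\label{lem:sound}
If $\C$ has an atlas~$\At$, the instance has a solution with at most $|\At|$ vertices per side.
\end{lemma}
\begin{proof}
Call two vertices \emph{twins} if they have the same color and occur in a common section of~$\At$. Twins have the same label. Moreover, either twin can lead and force the other to follow:
\begin{quote}
$(\ast)$\quad Let $v$ and $v'$ be twins, with $v'$ above~$s'$. Let $u$ be a neighbor of~$v$, and $t'$ a neighbor of~$s'$ with the color of~$u$. Then some neighbor of~$v'$ above~$t'$ is a twin of~$u$.
\end{quote}
Indeed, the atlas condition gives a section that contains the edge $vu$ and in which $v'$ still occurs. Now apply (S2) and Lemma~\ref{lem:contexts}.

\emph{Claim.} If $(s,g)$ and $(s',g')$ are twins, where $g\in M_j$ and $g'\in M_{j'}$, then $g$ and $g'$ agree on $I_j\cap I_{j'}$.

Suppose that $k\in I_j\cap I_{j'}$, $g(k)=0$, and $g'(k)=1$. Walk up branches $j$ and~$j'$ simultaneously, from $s$ and~$s'$ to level $N-1$. When only one branch has a zigzag, imitate it on the other by going back two edges and forward again. The two walks have the same sequence of levels, and they only descend within intervals $[3k',3k'+2]$ with $k'\in[n]\setminus\{k\}$. We use $(\ast)$ to move the twins above these walks.

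Let the first twin lead along the $k$-stem of~$g$ to~$x^0$. The second twin sees the same labels. So it stays on one stem of~$g'$ and enters a crown on level~$3k$. It is therefore at~$x^1$ in the $k$-gadget of~$g'$. Next the first twin leads to~$m^0$, and the second must follow to~$m$. Then the second leads to $z^1_{3k+2}$, and the first must follow to~$z^0_{3k+2}$. From here on the walks stay on levels at least $3k+2$. The second twin leads to $z^1_{N-1}$, and the first, which cannot move to a hub, arrives at $z^0_{N-1}$. Their labels differ. This contradiction proves the claim.

By (S2) and Lemma~\ref{lem:contexts}, every section contains an edge above every edge of~$\Sigma$. Call a section \emph{basic} if its vertices of colors $a_0$ and~$a_1$ have label $\mathsf{base}$. Above the lowest edge of branch~$j$, a basic section $S\in\At$ contains an edge $(s,g_j^0)(t,g_j^1)$, and $g_j^0g_j^1$ must be an edge of~$M_j$. By the claim, $g^i_j$ is unique, and the $g^i_j$ for all~$j$ are the restrictions of one assignment $g^i(S)$ on~$[n]$. This assignment depends only on the $\{a_i\}$-trace of~$S$.

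Let $G$ consist of the edges $g^0(S)g^1(S)$ for basic $S\in\At$. It is non-empty because $\At$ covers all edges of~$\C$, and its edges restrict to edges. Let $h$ be any neighbor of $g^0_j$ in~$M_j$. The atlas has a section~$S'$ that contains $(s,g_j^0)(t,h)$ and has the same $\{a_0\}$-trace as~$S$. Then $S'$ is basic, $g^0(S')=g^0(S)$, and $g^1(S')|I_j=h$. The other side is symmetric, so $G$ is a solution.
\end{proof}

For the converse we must show that $\C$ imposes no constraints beyond the intended ones.

\begin{lemma}\label{lem:complete}
If the instance has a solution~$G$, then $\C$ is classical.
\end{lemma}
\begin{proof}
Add to $Q(G)$ one vertex with label $\mathsf{hub}$ of each of the three colors, and join it to all vertices of the other two colors, including the other hubs. In the resulting graph~$Q^+$ every edge lies in a triangle. Let $\PP$ be the pure model whose facets are these triangles, each extended by one fixed vertex for every further agent.

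For each $s\in\Sigma$ we will define a relation~$Z_s$ between the vertices of~$\C$ above~$s$ and the vertices of~$Q^+$ with the color of~$s$, such that:
\begin{description}
\item[(Z1)] related vertices have the same label;
\item[(Z2)] every vertex in either set is related to some vertex in the other;
\item[(Z3)] if $vZ_sp$ and $ss'$ is an edge, then each neighbor of~$v$ above~$s'$ is $Z_{s'}$-related to a neighbor of~$p$, and each neighbor of~$p$ with the color of~$s'$ is $Z_{s'}$-related to a neighbor of~$v$.
\end{description}
Given these, relate an edge $vv'$ above $ss'$ to a facet~$Y$ of~$\PP$ iff $vZ_sY_{\chi(v)}$ and $v'Z_{s'}Y_{\chi(v')}$. This is a non-empty lifting. Atoms is~(Z1). For single agents, Forth follows from (Z3) because each edge of~$Q^+$ lies in a facet, and Back follows from (Z3) and Lemma~\ref{lem:contexts}. For two agents both conditions are immediate. So $\C$ is classical, by Lemma~\ref{lem:lift} and Theorem~\ref{thm:char}.

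Relate $(s,*)$ to the hub of its color. Given (Z2), this satisfies (Z3) for all steps from or to hubs. We will relate any other vertex $(s,q)$ only to vertices of $Q(G)$ on the level of~$q$, and we speak of relating $q$ to them.

We need the \emph{coarse matching} between the $k$-gadgets of two base vertices on the same side, whatever their $k$-th bits are. It matches
\begin{itemize}
\item the stem vertices on the same level;
\item the two attached $x$-vertices, and the two unattached ones;
\item two vertices on level $3k+1$ whenever the $x$-vertices below them match;
\item $z^i_l$ with $z^{i'}_l$, for all $i$, $i'$, and~$l$.
\end{itemize}
From matched vertices, each step up or down within one gadget can be answered in the other so that the results match. For the steps down from level $3k+2$ this holds because each $z^i_{3k+2}$ has one lower neighbor adjacent to~$x^0$ and one adjacent to~$x^1$. The other steps are clear. The matching respects labels below level $N-1$.

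There are three cases, and the steps in (Z3) between vertices other than hubs never lead from one case to another.

\emph{Case $\lev(q)<\lev(s)$.} Here $q\in Q(E)$ and $\lev(q)\le N-3$, so no tip is involved. Relate each vertex of~$E$ to all vertices on the same side of~$G$, and relate their $k$-gadgets by the coarse matching. Steps between base vertices can be answered because $G$ has no isolated vertices. So (Z1)--(Z3) hold in this case.

\emph{Case $\lev(q)>\lev(s)$.} Here $q\in Q(E)$ and $\lev(q)\ge3$, so no base vertex is involved. On levels $\ge3$, any two $k$-gadgets storing the same bit are isomorphic. Relate vertices by these isomorphisms. Then (Z1) and (Z3) are clear, and (Z2) holds because every coordinate takes both values in~$E$ and in~$G$.

\emph{Case $\lev(q)=\lev(s)$.} Here $s$ lies on a unique branch~$j$, and $q\in Q(M_j)$. Relate $g|I_j$ to~$g$, for each vertex $g$ of~$G$. Steps between base vertices can be answered because $G$ is a solution. For $k\in I_j$, the $k$-gadgets of $g|I_j$ and~$g$ are isomorphic, and we use the isomorphism. For $k\notin I_j$, we relate them according to the position of~$s$ on the branch.
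\begin{itemize}
\item From the root up to and including the $k$-peak, use the coarse matching.
\item At the node between the $k$-peak and the $k$-valley, relate $m$ to~$m$, and relate each of $m^0,m^1$ to each of $m^0,m^1$.
\item From the $k$-valley on, relate each crown vertex to the vertex of the same name.
\end{itemize}
The first part stays on levels at most $3k+2<N-1$, so it meets no tip. The third part stays on levels at least~$3k$, so it never uses the edge by which the two gadgets may differ. Thus (Z1) holds, and (Z3) holds within these two parts.

Two edges of the branch remain. Going from the peak to the middle node, a pair $(z^i_{3k+2},z^{i'}_{3k+2})$ continues to $(m^i,m^{i'})$ or $(m,m)$. Going back, every vertex has an upper neighbor, and all pairs on level $3k+2$ are related. Going from the middle node to the valley, $(m^i,m^{i'})$ continues to $(x^0,x^0)$, and $(m,m)$ to $(x^1,x^1)$. Going back, each step is answered by the step of the same name. This proves~(Z3). Finally, (Z2) holds because restriction maps $G$ onto~$M_j$.
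\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:upper}. By Theorem~\ref{thm:char} and Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the model of a gluing instance is classical iff the instance has a solution. This is \EXP-hard by Lemma~\ref{lem:glue}.
\end{proof}

\begin{corollary}\label{cor:size}
Let $|A|\ge3$. There are classical models $\C_r$, of size polynomial in~$r$, such that every two-valued model realizing a facet of~$\C_r$ has at least $2^r$ worlds.
\end{corollary}
\begin{proof}
Apply both reductions to a modal formula saying that there is a successor and that every successor increments an $r$-bit counter modulo~$2^r$. It is globally satisfiable, but only with at least $2^r$ worlds. Now combine the size bounds in Theorem~\ref{thm:char} and Lemmas~\ref{lem:sound} and~\ref{lem:glue}.
\end{proof}

\section{Axiom schemata for classical complexes}\label{sec:nfa}

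Over two-valued models, finitely many schemata axiomatize S5. One might hope that adding a few schemata to~$\mathbf K$, such as $\neg(K_a\phi\land K_b\neg\phi)$ for Fig.~\ref{fig:ex}.iii, would single out the classical models. Theorem~\ref{thm:main} does not exclude this, as a schema has infinitely many instances. We exclude it for five or more agents, by a pigeonhole argument in the tradition of Monk's theorem on relation algebras~\cite{Monk}.

A \emph{schema} is built from metavariables by the connectives of the language. A model validates a schema if it validates all its instances.

\begin{theorem}\label{thm:nfa}
Let $|A|\ge5$. There is no finite set of schemata such that a finite simplicial model validates them iff it is classical.
\end{theorem}
\begin{proof}
Let $\Xi$ be a finite set of schemata validated by all finite pure models. Let it have $\mu$ subschemata in total, and let $n>3^\mu$. We construct a non-classical model that validates~$\Xi$.

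Take five agents $a,b,c,d,e$. Take a vertex~$u$ of color~$a$, a vertex~$v$ of color~$b$, and vertices $c_i,d_i,e_i$ of colors $c,d,e$ for $i\in[n]$. Join $u$ and~$v$ to each other and to all these vertices, and add the edges
\[c_id_i,\qquad d_ie_i,\qquad e_ic_j\quad(i\ne j).\]
Extend each of the edges so far, except~$uv$, to a five-colored clique by three new vertices. Give each vertex an atom of its own. Let $\C$ be the model whose facets are the edges of this graph. Every edge except $uv$ lies in a $5$-clique. The edge $uv$ does not, since the common neighbors of $u$ and~$v$ span no triangle.

Every vertex has neighbors of all four other colors. By Lemma~\ref{lem:sim}, $\Df(X)$ depends only on $\chi(X)$, and the contexts at a vertex correspond to these four colors. As labels are distinct, a section is the edge set of a $5$-clique. No section contains~$uv$, so the connected model $\C$ has no atlas and is not classical.

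Suppose that an instance of some $\sigma\in\Xi$ is false in an edge of~$\C$. For a subschema~$\rho$ of~$\sigma$, write $\rho'$ for the corresponding instance. Choose $i\ne j$ such that all $c$-local formulas among the~$\rho'$ have the same value at $c_i$ and at~$c_j$. Let $\PP$ be the pure model whose facets are the $5$-cliques and the set $\{u,v,c_i,d_i,e_i\}$, each extended by one fixed vertex for every further agent.

For a facet~$Y$ of~$\PP$ and a pair~$B$ of the five colors, let $Y[B]:=e_ic_j$ if $Y_B=\{e_i,c_i\}$, and $Y[B]:=Y_B$ otherwise. Then $Y[B]$ is an edge of~$\C$ that depends only on~$Y_B$, and every edge of~$\C$ is of the form $Y[B]=Y_B$. By the choice of $i$ and~$j$:
\begin{quote}
$(\dagger)$\quad If $x\in B$ and $\rho'$ is $x$-local, then $\rho'$ has the same value in $Y[B]$ as at the vertex~$Y_x$ of~$\C$.
\end{quote}
Let a metavariable~$\xi$ hold in~$Y$ iff $\xi'$ is true in some~$Y[B]$. We show by induction on~$\rho$ that, whenever $\rho'$ is defined in $Y[B]$, it is true there iff $\rho$ holds in~$Y$.
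\begin{description}
\item[Case $\xi$] If $\xi'$ is defined in $Y[B]$ and in $Y[B']$ with $B\ne B'$, then it has the same value in both, by Remark~\ref{rem:local} and~$(\dagger)$.
\item[Cases $\neg$ and $\land$] These are immediate.
\item[Case $\hD_{B'}\pi$ with $|B'|\ge2$] Definability forces $B'=B$. Then $\rho'$ and $\pi'$ have the same value in $Y[B]$, and $Z[B]=Y[B]$ for all $Z\sim_BY$. So the induction hypothesis applies.
\item[Case $\hK_x\pi$] Here $x\in B$. If $\rho'$ is true in $Y[B]$, then by $(\dagger)$ the formula $\pi'$ is true in some edge at~$Y_x$. This edge is $Z[B']=Z_{B'}$ for some $Z\sim_xY$, so $\pi$ holds in~$Z$. Conversely, let $\pi$ hold in $Z\sim_xY$. As $\rho'$ is defined in $Y[B]$, the formula $\pi'$ is defined in all edges with some pair of colors $B'\ni x$. By induction it is true in $Z[B']$, and hence so is~$\rho'$. By~$(\dagger)$ and $Z_x=Y_x$, the formula $\rho'$ is true in $Y[B]$.
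\end{description}
So $\sigma$ fails in a facet of~$\PP$ under this interpretation of its metavariables. As the vertices are named by atoms, each set of facets of~$\PP$ is defined by a formula. Thus an instance of~$\sigma$ is false in a finite pure model, a contradiction.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

We asked when the three-valued knowledge in a finite impure model can be explained by giving values to the dead agents. For languages with local atoms the answer is as follows.
\begin{itemize}
\item If any two-valued model explains it, then a finite pure complex does. Dead agents that know everything, non-local valuations, and semi-simplicial sets give no additional freedom.
\item Such a complex exists exactly when all validities of pure complexes remain valid in the model.
\item In a connected model with a crash-free facet, this happens exactly when the facets with crashes make no difference to what is true in that facet.
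\item In general, the question is \EXP-complete from three agents on, and it is not captured by finitely many schemata from five agents on.
\end{itemize}
Since $\mathrm P\ne\EXP$, there is no polynomial-time criterion for three or more agents, and this rests on no complexity-theoretic assumption. The translation of~\cite{vDKR} removes the third value from every model in polynomial time, by rewriting formulas. Removing it by rewriting the model is sometimes impossible, and sometimes possible only at exponential cost.

The languages of~\cite{vDKR} also include versions with global atoms~$c$, saying that $c$ is alive, which in a two-valued model means $w\sim_cw$. For these the question has a short answer. If $X\sim_aY$ and $c\in\chi(X)\setminus\chi(Y)$, then $\hK_a\neg c\land K_a\hK_cc$ is true in~$X$ but holds in no two-valued model. If instead all facets have the same agents, then the same formulas are defined in all of them, and the model read in the two-valued way realizes its own facets. So with global atoms a connected model is classical iff the same agents are alive in all its facets.

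We leave open whether Theorem~\ref{thm:nfa} holds for three and four agents. A second question comes from distributed computing. Connected complexes without a crash-free facet arise when there are more process names than participants, as in renaming. It would be interesting to know which protocols in that setting produce classical complexes.

\end{document}
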